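# How Many People Must Disclose? The Query Complexity of Feature Importance Disparities

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit for feature importance disparities compares the influence of a feature on a protected subgroup with its influence on the whole dataset. Such audits assume that everyone's protected attributes are on file. We ask how many people must be asked for them when only features and outcomes are known. For bounded separable importance notions, a logarithmic number suffices. We answer the question for the regression coefficient disparity LIN-FID, up to logarithmic factors, for all numbers of features, audited features and subgroups. With $d$ features, one subgroup costs $d^{1-1/\ell}$ queries, where $\ell$ increases at accuracy thresholds that we determine exactly. This is fewer people than it takes to fit the subgroup's regression. An audit of all features over a rich class of $K\ge d$ subgroups has a single threshold: above it $O(\log K)$ queries suffice, and below it $\Omega(d)$ can be necessary. The algorithms make no distributional assumptions, and the lower bounds hold against adaptive auditors.

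## 1 Introduction

Lenders, hospitals and employers often hold detailed records of features and outcomes, but not of race, religion or disability. To investigate bias they must ask people for these attributes. Each request costs money and privacy.

Chang, Fishman and Neel (2024) propose investigating dataset bias through *feature importance disparity* (FID). They search for a feature and a subgroup on which the feature matters much more, or much less, than it does overall. They distinguish *separable* importance notions, which are sums over individuals, from non-separable ones. Their non-separable example, LIN-FID, is the change in a least squares coefficient when the regression is refit on the subgroup. Their methods use the protected attributes of every individual.

For a bounded separable notion this requirement is easy to remove, since a small uniform survey estimates every subgroup average. LIN-FID is different. Even one coefficient depends on the inverse of the subgroup's $d\times d$ second moment matrix, and a survey of fewer than $d$ people gives a singular design. On the other hand, the auditor already knows every row of the regression and lacks only the memberships. This leads to our question: *how many individuals must reveal their protected attributes before LIN-FID can be audited, and what do rich subgroups add to that cost?*

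### 1.1 Case Study: Planning a Survey

Consider a hypothetical lender interested in subgroups that contain a fixed fraction of its customers. Suppose that every linear combination of the features and the outcome has a mean square on the subgroup within a factor $2$ of its overall mean square. The lender wants each disparity to within $\varepsilon$ standardized units (Definition 3.1). Table 1 gives the worst-case size of the best survey.

| Audit | $\frac{9}{40}<\varepsilon<\frac34$ | $\frac{27}{364}<\varepsilon<\frac9{40}$ | $\frac{81}{3280}<\varepsilon<\frac{27}{364}$ | smaller $\varepsilon$ |
|---|---|---|---|---|
| One subgroup, one or all features | $1$ | $d^{1/2}$ | $d^{2/3}$ | $d^{3/4},d^{4/5},\dots$ |
| $K\ge d$ subgroups, one feature | $1$ | $d^{1/2}$ | $d$ | $d$ |
| $K\ge d$ subgroups, all features | $1$ | $d$ | $d$ | $d$ |

*Table 1. Queries that are necessary and sufficient, up to factors polylogarithmic in $d$ and $K$. The lower bounds take the minimum subgroup fraction to be a small enough constant.*

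In the last row, moving from accuracy $0.23$ to $0.22$ turns a logarithmic survey into one that is linear in $d$.

### 1.2 Results

Our main result, Theorem 4.1, gives the query complexity at every fixed accuracy other than the thresholds themselves. It has three consequences.

(i) For one subgroup and any fixed accuracy, all $d$ disparities can be estimated from polynomially fewer than $d$ queries.

(ii) Rich subgroups have a polynomial price for LIN-FID, although their price for separable notions is logarithmic. For the full audit over features and subgroups, no method with $o(d)$ queries improves on the worst-case accuracy of a ratio of separable statistics (Corollary 4.2).

(iii) Adaptivity matters. From the third step of Table 1 onward, a survey fixed in advance needs nearly $d$ queries even for one feature and one subgroup.

## 2 Related Work

**Auditing with Scarce Information.** Rich subgroups are due to Kearns et al. (2018). Awasthi et al. (2021) study the evaluation of fairness metrics when few protected attributes are available. Yan and Zhang (2022) and Ajarra and Basu (2026) instead ration access to the model. These works concern rates of a fixed classifier. Moitra and Rohatgi (2023) study how far reweighting can move a regression coefficient, with nothing hidden. We know of no earlier work on the number of attribute queries needed for a refitted coefficient.

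**Regression from Few Rows.** Leverage score sampling (Drineas et al., 2006; Spielman and Srivastava, 2011) gives a baseline of $\tilde O(d)$ queries for our problem. The closest statistical result is that of Kong and Valiant (2018). Using polynomial approximation, they estimate unexplained variance from about $d^{1-1/k}$ i.i.d. samples with error exponentially small in $k$, and they prove a lower bound of the same form. Their upper bound needs a distributional model, and their lower bound does not cover an auditor who sees all rows and chooses whom to ask. We use their polynomial approach, but treat arbitrary data, adaptive queries and many subgroups, and locate the thresholds exactly.

**Forrelation.** Our tools come from the $k$-fold Forrelation problem of Aaronson and Ambainis (2015). Bravyi et al. (2021) solve it with $O(N^{1-1/k})$ classical queries by repeated importance sampling. We modify their method so that its cost depends on $d$ rather than the number of rows, and so that subgroups share queries.

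Nearly matching lower bounds are due to Bansal and Sinha (2021) and to Sherstov, Storozhenko and Wu (2021), the latter building on Tal (2020). Their gaps of $2^{-\Theta(k)}$ are too small to locate our thresholds. For $k=2$, hardness is known at correlation $\pm1$ (Girish and Servedio, 2025; Canonne et al., 2026). We build a block version of Tal's distribution with correlation near $\pm1$ for every $k$. Encoding a product of orthogonal matrices in a matrix inverse adapts the clock constructions of Harrow et al. (2009) and Montanaro and Shao (2024).

## 3 Preliminaries

Individual $i\in[n]$ has known features $X_i\in\mathbb R^d$, a known outcome $y_i$, and hidden protected attributes $x_i$. A subgroup is a function $g$ from protected attributes to $[0,1]$. Write $g_i=g(x_i)$ and $w_i=(X_i,y_i)$, and put
$$\pi_g=\frac1n\sum_i g_i,\qquad M=\frac1n\sum_i w_iw_i^\top,\qquad M_g=\frac1{n\pi_g}\sum_i g_iw_iw_i^\top .$$
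We assume $M$ is nonsingular.

**Definition 3.1** (Signed Disparity). Let $\theta_g$ be the least squares coefficient vector with weights $g_i$, and let $\theta$ be the unweighted one. Put $\delta(j,g)=(\theta_g-\theta)_j$, so that $\text{LIN-FID}(j,g)=|\delta(j,g)|$. The *unit* of this disparity is $s(j,g)$, where
$$s(j,g)^2=\frac{\min_{\beta}\sum_i g_i(y_i-\beta\cdot X_i)^2}{\min_\beta\sum_i g_i(X_{ij}-\beta\cdot X_{i,-j})^2}.$$

For a $0/1$ subgroup, $s(j,g)$ is the usual standard error of the coefficient times the square root of the degrees of freedom. Rescaling a feature or the outcome by a positive factor leaves $\delta/s$ unchanged.

**Definition 3.2** (Regular Subgroup). Fix $\alpha>0$ and $\Lambda>1$. A subgroup is *regular* if $\pi_g\ge\alpha$ and $\Lambda^{-1}M\preceq M_g\preceq\Lambda M$.

**Definition 3.3** (Auditor). An auditor is given $(w_i)_{i\le n}$, a set $\mathcal J\subseteq[d]$ of $J\ge1$ features, and a class $\mathcal G$ of $K\ge1$ subgroups. A *query* reveals one $x_i$. Queries may be randomized and adaptive. An *$\varepsilon$-auditor* outputs numbers $\hat\delta(j,g)$ such that, for every assignment of protected attributes, with probability at least $2/3$,
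$$|\hat\delta(j,g)-\delta(j,g)|\le\varepsilon\, s(j,g)\quad\text{for all } j\in\mathcal J\text{ and all regular }g\in\mathcal G .$$
Its cost is its worst-case number of queries.

We use the constants
$$c_0=\frac{\Lambda+\Lambda^{-1}}2,\qquad c_1=\frac{\Lambda-\Lambda^{-1}}2,\qquad \eta=\ln\frac{\Lambda+1}{\Lambda-1},\qquad \varepsilon_\ell=\frac1{\sinh(\ell\eta)} .$$
They satisfy $\cosh\eta=c_0/c_1$ and $\sinh\eta=1/c_1$. Implied constants may depend on $\Lambda,\alpha,\varepsilon,\ell$, but not on $n,d,J,K$.

## 4 Querying for LIN-FID

Put $K_0=1$, $K_1=\min(J,K)$ and $K_2=\min(d,K)$. For integers $\ell\ge1$ and $0\le r\le\min(2,\ell-1)$, define
$$Q_{\ell,r}=d\left(\frac{K_r}{d}\right)^{1/(\ell-r)},\qquad Q_\ell=\max_rQ_{\ell,r}.$$

**Theorem 4.1.** *Fix $\Lambda>1$ and an integer $\ell\ge1$.*

*(a) Let $\varepsilon>\varepsilon_{\ell+1}$ and $\alpha>0$. For every dataset, $\mathcal J$ and $\mathcal G$, there is an $\varepsilon$-auditor of cost*
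$$O\big(Q_\ell\,\log^{\ell-1}(2d)\,\log(2JK)\big).$$

*(b) Let $0<\varepsilon<\varepsilon_\ell$, and let $\alpha$ be a small enough constant. For all large $d$, all $J\le d$, all $K$ and each $r\le\min(2,\ell-1)$, there are a dataset, $\mathcal J$ and $\mathcal G$ for which every $\varepsilon$-auditor has cost*
$$\Omega\big(Q_{\ell,r}/\log^2(2d/K_r)\big).$$
*If $J\le d/2$, the same bound holds for deciding whether some audited pair has $|\delta|>\varepsilon s$ or every audited pair has $|\delta|\le\varepsilon s/100$.*

Thus for $\varepsilon_{\ell+1}<\varepsilon<\varepsilon_\ell$ the complexity is $Q_\ell$, up to logarithmic factors. It equals the single-subgroup cost $d^{1-1/\ell}$ exactly when $K_1\le d^{1/\ell}$ and $K_2\le d^{2/\ell}$. Taking $\ell=1$ in (a), and $\ell=2$ and $r=1$ in (b), gives the following.

**Corollary 4.2.** *Consider auditing all features over $K\ge d$ subgroups. If*
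$$\varepsilon>\varepsilon_2=\frac{(\Lambda^2-1)^2}{4\Lambda(\Lambda^2+1)},$$
*then $O(\log 2K)$ queries suffice. If $\varepsilon<\varepsilon_2$ and $\alpha$ is a small enough constant, then $\Omega(d)$ queries are necessary in the worst case.*

The proof of Theorem 4.1 is in Appendices B and C. For the upper bound, we replace the inverse of the whitened matrix $M_g$ by a polynomial of degree $\ell$. This costs at most $\varepsilon_{\ell+1}$ units of error, and leaves $\ell$ matrix-vector products to estimate by sampling. Most samples serve every subgroup, but each subgroup may have a few influential individuals of its own, whom the auditor must find adaptively.

For the lower bound, we build a dataset in which a coefficient is proportional to an entry of a product of $\ell$ orthogonal matrices, each determined by memberships. An entry near $\pm1$ gives a disparity near $\pm\varepsilon_\ell$ units. Spending $r$ of the factors on routing gives each of about $K_r$ subgroups a separate instance with $\ell-r$ factors. This accounts for the three terms $Q_{\ell,r}$.

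Consequence (iii) of Section 1.2 follows from (b). Repeating a nonadaptive one-subgroup auditor $O(\log d)$ times and taking medians audits $d$ subgroups with the same queries. For $\varepsilon<\varepsilon_3$, its cost is therefore $\Omega(d/\log d)$, even when $J=1$.

## 5 Discussion

Chang, Fishman and Neel introduced separability as a condition for efficient optimization. It also affects how much sensitive information an audit must collect. With a bounded separable notion, there is almost no query cost to searching widely. With LIN-FID, naming a few subgroups or one feature in advance can save a polynomial factor.

The class in our lower bound consists of parities of $O(\log d)$ binary attributes. It remains open whether linear threshold functions of that many attributes can be equally expensive.

## A Limitations

The results are asymptotic in $d$, and we have not run experiments. We count queries, not time: the algorithm may enumerate $\mathcal G$. It does not test regularity, and it promises nothing about irregular subgroups. The constant $\alpha$ in the lower bound can be very small, and it shrinks as $\varepsilon$ approaches $\varepsilon_\ell$. The thresholds could be lower for subgroups containing, say, half of the data.

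## B Proof of the Upper Bound

### B.1 Reduction to Moments

Put $D=d+1$. Replace $y_i$ by the residual $y_i-\theta\cdot X_i$. This preserves regularity and $s$, makes $M$ block diagonal, and makes $\delta(j,g)$ the $j$th coefficient on $g$. Rescale the coordinates so that $M^{-1}$ has unit diagonal. Define
$$v_i=(nM)^{-1/2}w_i,\qquad h_i=|v_i|^2,\qquad B_g=\sum_i g_iv_iv_i^\top,\qquad u_j=M^{-1/2}e_j,\qquad a=u_D .$$
Then $\sum_iv_iv_i^\top=I$, $\sum_ih_i=D$, $0\preceq B_g\preceq I$, and every $u_j$ is a unit vector. Let $\mathcal U=\{u_j:j\in\mathcal J\}\cup\{a\}$.

**Lemma B.1.** *Let $\varepsilon>\varepsilon_{\ell+1}$. There is a constant $\nu>0$ with the following property. For regular $g$, estimates of $\pi_g$ and of $\langle u,B_g^ka\rangle$ for $u\in\mathcal U$ and $1\le k\le\ell$, each with error at most $\nu$, determine $\delta(j,g)$ to within $\varepsilon s(j,g)$ for every $j\in\mathcal J$.*

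*Proof.* The matrix $A=B_g/\pi_g=M^{-1/2}M_gM^{-1/2}$ has spectrum in $[c_0-c_1,c_0+c_1]$. With $T_{\ell+1}$ the Chebyshev polynomial, define a polynomial $\Pi$ of degree $\ell$ by
$$1-\lambda\Pi(\lambda)=\frac{T_{\ell+1}((c_0-\lambda)/c_1)}{T_{\ell+1}(c_0/c_1)} .$$
On the spectrum of $A$, the right side has absolute value at most $\tau=1/\cosh((\ell+1)\eta)$. So $P=M_g^{-1}$ and $\tilde P=M^{-1/2}\Pi(A)M^{-1/2}$ satisfy
$$-\tau P\preceq\tilde P-P\preceq\tau P. \tag{1}$$

Write $\delta=\delta(j,g)$ and $s=s(j,g)$. Block inversion gives $P_{jD}=-\delta P_{DD}$ and $P_{jj}=(s^2+\delta^2)P_{DD}$. Set $\tilde\delta=-\tilde P_{jD}/\tilde P_{DD}$ and $f=e_j+\tilde\delta e_D$. Since $f^\top\tilde Pe_D=0$, inequality (1) gives $|f^\top Pe_D|\le\tau\sqrt{(f^\top Pf)P_{DD}}$. This says
$$|\tilde\delta-\delta|\le\tau\sqrt{s^2+(\tilde\delta-\delta)^2},$$
and hence $|\tilde\delta-\delta|\le s\tau/\sqrt{1-\tau^2}=\varepsilon_{\ell+1}s$.

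The entries $\tilde P_{jD}=\langle u_j,\Pi(B_g/\pi_g)a\rangle$ and $\tilde P_{DD}$ are fixed polynomials in $1/\pi_g$ and the moments, the moments with $k=0$ being known. All moments lie in $[-1,1]$. Also $\pi_g\ge\alpha$, $\tilde P_{DD}\ge(1-\tau)/\Lambda$, and, by regularity and our normalization, $s\ge1/\Lambda$. So a small enough constant $\nu$ changes $\tilde\delta$ by at most $(\varepsilon-\varepsilon_{\ell+1})s$. ∎

### B.2 Estimating the Moments

Ignore rows with $v_i=0$, which do not affect $B_g$. Given a budget $q\ge1$, put
$$R=1+D/q,\qquad V_1=1/q,\qquad V_t=38RV_{t-1}+4K_2/q\quad(t\ge2).$$
Let $L=O(\log(2Dq))$ be a large enough odd integer.

**Algorithm 1: $\mathrm{Power}(t)$.** For $t=0$, return $z^g=a$ for every $g$. For $t\ge1$:

1. Choose weights $\omega_i$.
   - If $t=1$, set $\omega_i=\langle v_i,a\rangle^2$.
   - If $t\ge2$ and $K>d$, set $\omega_i=0$.
   - Otherwise run $\mathrm{Power}(t-1)$ independently $L$ times, and let $m_i^g$ be the median of the resulting values $\langle v_i,z^g\rangle$. Set $\omega_i^g=\min\{(m_i^g)^2,h_i\}$ if $|m_i^g|\ge4\sqrt{V_{t-1}h_i}$, and $\omega_i^g=0$ otherwise. Set $\omega_i=\frac1K\sum_g\omega_i^g$.
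2. Obtain $(z^g)_g$ from one more independent run of $\mathrm{Power}(t-1)$.
3. Query each individual independently with probability
$$p_i=\min\Big\{1,\ q\Big(\frac{h_i}D+\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\langle v_i,u\rangle^2+\omega_i\Big)\Big\}.$$
4. For each $g$, return $\sum_{i\text{ queried}}p_i^{-1}g_i\langle v_i,z^g\rangle v_i$.

**Lemma B.2.** *For $k\ge1$, $\mathrm{Power}(k)$ makes $O_k(qL^{k-1})$ queries in expectation. Its output $z_k$ for subgroup $g$ has mean $B_g^ka$, and for every $u\in\mathcal U$,*
$$\operatorname{Var}\langle u,z_k\rangle=O_k\Big(\sum_{r=0}^{\min(2,k-1)}\frac{K_rR^{k-1-r}}q\Big).$$

*Proof.* Fix $g$. Write $B=B_g$, $C_t=\operatorname{Cov}(z_t)$, $W_t=\mathbb E z_tz_t^\top$ and $\kappa_i=1/p_i-1$. The choice of $p_i$ gives
$$\kappa_ih_i\le D/q,\qquad\kappa_i\langle v_i,u\rangle^2\le(J+1)/q,\qquad\kappa_i\omega_i\le1/q. \tag{2}$$
Given steps 1 and 2, the output has mean $Bz_{t-1}$, so $\mathbb Ez_t=B^ta$. Those two steps are independent. The law of total covariance therefore gives
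$$C_t\preceq BC_{t-1}B+\sum_i\mathbb E[\kappa_i]\,(v_i^\top W_{t-1}v_i)\,v_iv_i^\top. \tag{3}$$
The same inequality holds with $W_t,W_{t-1}$ in place of $C_t,C_{t-1}$.

*A bound in every direction.* We show by induction that $C_t\preceq V_tI$. For $t=1$ this follows from (3) and the last part of (2).

For $t\ge2$, let $V=V_{t-1}$ and $\lambda_i=\langle v_i,B^{t-1}a\rangle$. Then $\lambda_i^2\le h_i$, $\sum_i\lambda_i^2\le1$, and $v_i^\top W_{t-1}v_i\le\lambda_i^2+Vh_i$. By (2) and (3), it is enough to prove
$$\mathbb E[\kappa_i]\lambda_i^2\le4K_2/q+37VD/q. \tag{4}$$

If $K>d$, this follows from $\kappa_i\lambda_i^2\le D/q$. Suppose instead that $K\le d$. By Chebyshev's inequality, each run in step 1 estimates $\lambda_i$ within $2\sqrt{Vh_i}$ with probability at least $3/4$. So the median $m_i^g$ does so except with probability $1/(Dq)\le V$. When it does, the two cases in the definition of $\omega_i^g$ give
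$$\omega_i^g\le4\lambda_i^2,\qquad\lambda_i^2\le4\omega_i^g+36Vh_i .$$
Since $\omega_i^g\le K\omega_i$, we then have $\kappa_i\lambda_i^2\le4K/q+36VD/q$. When the median fails, we still have $\kappa_i\lambda_i^2\le D/q$. This proves (4).

Solving the recurrence,
$$V_t=O_t\big((R^{t-1}+\mathbf 1_{t\ge2}K_2R^{t-2})/q\big). \tag{5}$$
This is the required variance bound if $k=1$. It is also sufficient if $K\le J$, since then $K_1=K_2$.

*A better bound in the audited directions.* Suppose $k\ge2$ and $J<K$, so that $K_1=J$. The linear map
$$\mathcal T(W)=BWB+\frac Dq\sum_i\frac{v_i^\top Wv_i}{h_i}\,v_iv_i^\top$$
preserves the semidefinite order. It satisfies $\mathcal T(I)\preceq RI$, and $\operatorname{tr}\mathcal T(W)\le R\operatorname{tr}W$ for $W\succeq0$. By (2) and (3), $W_t\preceq\mathcal T(W_{t-1})$. Starting from $W_1\preceq I/q+Baa^\top B$, we obtain
$$W_{k-1}\preceq\frac{R^{k-2}}qI+W',\qquad W'\succeq0,\qquad\operatorname{tr}W'\le R^{k-2}.$$
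Insert this in (3). Use the first part of (2) for the multiple of $I$, and the second part for $W'$. This yields
$$u^\top C_ku\le V_{k-1}+\frac{R^{k-1}}q+\frac{(J+1)R^{k-2}}q,$$
and (5) completes the variance bound.

*Cost.* When medians are used, $\mathbb E\sum_i\omega_i^g\le4+D/(Dq)\le5$. In the other cases $\sum_i\omega_i\le1$. So step 3 makes at most $7q$ queries in expectation. There are at most $L+1$ recursive calls, and $\mathrm{Power}(0)$ is free. ∎

*Proof of Theorem 4.1(a).* Take $q=AQ_\ell$ for a constant $A\ge1$. Since $1\le Q_\ell\le d$, we have $R\le3d/Q_\ell$. For $r<k\le\ell$ with $r\le2$,
$$\frac{K_rR^{k-1-r}}q\le\frac{3^\ell K_rd^{\ell-1-r}}{A\,Q_\ell^{\ell-r}}\le\frac{3^\ell}A .$$
For large $A$, each moment is thus estimated within $\nu$ with probability at least $3/4$. Medians of $O(\log(2JK))$ runs make all of them accurate with probability at least $0.95$. By Hoeffding's inequality, another $O(\log2K)$ uniform queries do the same for every $\pi_g$.

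Apply Lemma B.1. Stopping at ten times the bound on the expected number of queries adds at most $0.1$ to the failure probability. ∎

## C Proof of the Lower Bound

Let $\Gamma$ be the group of $b\times b$ signed permutation matrices. Its average is the zero matrix. For an array $o=(o_{t,i})$ over $\Gamma$, let $O_t$ be the block diagonal matrix with blocks $o_{t,1},o_{t,2},\dots$. We call $t$ the *layer*.

### C.1 A Regression that Multiplies Matrices

**Lemma C.1.** *Let $\Lambda$ be rational and $\mathcal H=(\mathbb R^b)^{N'}$. Fix orthogonal maps $U_1,\dots,U_{\ell-1}$ of $\mathcal H$, orthonormal vectors $f_1,\dots,f_{m'}\in\mathcal H$, and a unit vector $f\in\mathcal H$. Let $d\ge m'+(\ell-1)bN'$.*

*There is a dataset with $M=I$ containing disjoint cells of individuals, indexed by $(t,i,\gamma)\in[\ell]\times[N']\times\Gamma$, with the following property. For every $o\in\Gamma^{\ell\times N'}$, the union $g$ of the cells $(t,i,o_{t,i})$ is regular with $\alpha=1/(c_0|\Gamma|)$, and for $j\le m'$,*
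$$\delta(j,g)=\frac{\langle f,\,O_\ell U_{\ell-1}O_{\ell-1}\cdots U_1O_1f_j\rangle}{\cosh\ell\eta},\qquad s(j,g)^2=1-\sum_{j'\le m'}\delta(j',g)^2 .$$
*The last $d-m'-(\ell-1)bN'$ features, called idle, have zero disparity.*

*Proof.* Write $z\in\mathbb R^{d+1}$ as $(\beta,z_1,\dots,z_{\ell-1},z_*,\zeta)$. Here $\beta\in\mathbb R^{m'}$, each $z_t\in\mathcal H$, $z_*$ holds the idle coordinates, and $\zeta$ multiplies the outcome. Put $U_0=I$ and
$$\psi_0=\sum_j\beta_jf_j,\qquad\psi_t=z_t/\sqrt2\quad(0<t<\ell),\qquad\psi_\ell=-\zeta f .$$
Assign to cell $(t,i,\gamma)$ the quadratic form
$$c_0\Big(|\psi_{t,i}|^2+|(U_{t-1}\psi_{t-1})_i|^2+\frac{|z_*|^2}{\ell N'}\Big)-2c_1\langle\psi_{t,i},\gamma(U_{t-1}\psi_{t-1})_i\rangle .$$
It is positive semidefinite because $c_0>c_1$. So we can give all cells the same number of rows $w$, with the cell average of $\langle z,w\rangle^2$ equal to $\ell N'$ times this form. Then
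$$z^\top M_gz=c_0|z|^2-2c_1\sum_{t=1}^\ell\langle\psi_t,O_tU_{t-1}\psi_{t-1}\rangle .$$
Since $\sum_t(|\psi_t|^2+|\psi_{t-1}|^2)=|z|^2-|z_*|^2$, the spectrum of $M_g$ lies in $[c_0-c_1,c_0+c_1]=[\Lambda^{-1},\Lambda]$.

The average over all cells is $c_0I$. Append $c_0-1$ times as many zero rows, choosing the cell size so that this number is an integer. Now $M=I$, $\theta=0$, and $\pi_g=1/(c_0|\Gamma|)$.

To solve the regression, substitute $\chi_0=\psi_0$ and $\chi_t=(O_tU_{t-1}\cdots U_1O_1)^\top\psi_t$. The form becomes
$$c_0|z_*|^2+c_1\sum_{t=1}^\ell\Big[\cosh\eta\,\big(|\chi_t|^2+|\chi_{t-1}|^2\big)-2\langle\chi_t,\chi_{t-1}\rangle\Big].$$
For fixed $(\beta,\zeta)$, the minimizer has $z_*=0$ and $\chi_{t-1}+\chi_{t+1}=2\cosh\eta\,\chi_t$ for $0<t<\ell$. Hence
$$\chi_t=\frac{\sinh((\ell-t)\eta)\,\chi_0+\sinh(t\eta)\,\chi_\ell}{\sinh\ell\eta}.$$
Let $\phi_j$ be the inner product in the statement. Using $c_1\sinh\eta=1$, the minimum value is
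$$\frac{\cosh(\ell\eta)\,(|\beta|^2+\zeta^2)+2\zeta\sum_j\beta_j\phi_j}{\sinh\ell\eta}.$$
Setting $\zeta=-1$ and minimizing gives $\beta_j=\phi_j/\cosh\ell\eta$, with residual mean square $(1-|\beta|^2)\coth\ell\eta$. Setting $\zeta=0$ and $\beta_j=1$ shows that feature $j$ has residual mean square $\coth\ell\eta$ on the other features. The ratio of the two is $s(j,g)^2$. ∎

### C.2 Products That Are Hard to Estimate

We use the following result.

**Fact** (Sherstov, Storozhenko and Wu, 2021, Theorem 1.8). *There is an absolute constant $c$ such that every $F:\{\pm1\}^n\to\{0,1\}$ computed by a decision tree of depth $T$ satisfies, for $1\le p\le n$,*
$$\sum_{|S|=p}|\hat F(S)|\le c^p\sqrt{\binom Tp(1+\log n)^{p-1}} .$$

An $N\times N$ matrix $U$ acts on $(\mathbb R^b)^N$ as $U\otimes I_b$.

**Lemma C.2.** *For every $k\ge1$ and $\nu>0$ there are $b$ and $c'>0$ such that the following holds for all $N\ge1$. There are an orthogonal $N\times N$ matrix $U$, a unit vector $e\in(\mathbb R^b)^N$, and distributions $\mu_{-1},\mu_0,\mu_1$ on $\Gamma^{k\times N}$ with two properties.*

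1. *On the support of $\mu_v$, the number $\phi(o)=\langle e,O_kUO_{k-1}\cdots UO_1e\rangle$ is within $\nu$ of $v$.*
2. *Every randomized algorithm with output $F\in\{0,1\}$ that reads fewer than $c'N^{1-1/k}/\log^2(2N)$ entries of $o$ has $|\mathbb E_{\mu_{\pm1}}F-\mathbb E_{\mu_0}F|\le1/20$.*

*Proof.* **Sorting Gaussian blocks.** A standard Gaussian $v\in\mathbb R^b$ is almost surely uniquely of the form $\gamma(v)v^*$, where $\gamma(v)\in\Gamma$ and $v^*$ lists the $|v_i|$ in decreasing order. By symmetry, $\gamma(v)$ is uniform on $\Gamma$. Let $\bar v=\mathbb Ev^*$ and $E_b=\mathbb E|v^*-\bar v|^2=b-|\bar v|^2$.

We claim $E_b=o(b)$. For an independent copy $v'$, the quantity $\frac1b\sum_i|v_i^*-v_i'^*|$ is the $L^1$ distance between two empirical distribution functions. Its mean is at most $\int\sqrt{2G(1-G)/b}=O(b^{-1/2})$, where $G$ is the distribution function of $|v_1|$. Also $\frac1b\mathbb E\sum_i|v_i^*-v_i'^*|^4=O(1)$. Hölder's inequality gives $E_b/b=O(b^{-1/3})$.

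Let $\mathbf v=(\bar v,\dots,\bar v)$ and $e=\mathbf v/|\mathbf v|$. For $\xi\in(\mathbb R^b)^N$, write $[\xi]=(\gamma(\xi_i)\bar v)_i$. If $\xi$ is standard Gaussian, then $\mathbb E|\xi-[\xi]|^2=NE_b$.

**The matrix.** Following Tal (2020), choose $U$ so that all its submatrices satisfy
$$\|U_{S,S'}\|\le\sqrt{C(|S|+|S'|)\ln(2N)/N}. \tag{6}$$
A Haar random $U$ does so with positive probability, for a large absolute constant $C$. Indeed, $\Pr(|x^\top Uy|>t)\le2e^{-Nt^2/2}$ for fixed unit vectors $x,y$. A union bound over $1/4$-nets involves at most $(18N)^p$ pairs with $|S|+|S'|=p$.

**The distributions.** For uniform $o$, the vector $O_1e$ has mean zero and covariance $I/(Nb)$. So $\mathbb E\phi^2\le1/b$, and for large $b$ we have $|\phi|\le\nu$ with probability at least $0.99$. Let $\mu_0$ be the uniform distribution conditioned on this event.

If $k=1$, let $\mu_{\pm1}$ be the point mass at $O_1=\pm I$. Take $c'$ small enough that no entry may be read, and the lemma follows.

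Now let $k\ge2$. Draw independent standard Gaussians $\xi_1,\dots,\xi_{k-1}\in(\mathbb R^b)^N$, put $\zeta_t=U\xi_t$, and let $\mu$ be the law of
$$o_{1,i}=\gamma(\xi_{1,i}),\qquad o_{t,i}=\gamma(\xi_{t,i})\gamma(\zeta_{t-1,i})^{-1}\ \ (1<t<k),\qquad o_{k,i}=\gamma(\zeta_{k-1,i})^{-1}.$$
For $b=1$ this is Tal's distribution. By construction, $O_1\mathbf v=[\xi_1]$, $O_t[\zeta_{t-1}]=[\xi_t]$ for $1<t<k$, and $O_k[\zeta_{k-1}]=\mathbf v$. The triangle inequality gives
$$|O_kU\cdots UO_1\mathbf v-\mathbf v|\le\sum_{t<k}\big(|\xi_t-[\xi_t]|+|\zeta_t-[\zeta_t]|\big).$$
Hence $\mathbb E_\mu(1-\phi)\le2k\sqrt{E_b/(b-E_b)}\le\nu/100$ for large $b$. Let $\mu_1$ be $\mu$ conditioned on $\phi\ge1-\nu$, an event of probability at least $0.99$. Obtain $\mu_{-1}$ from $\mu_1$ by negating $O_1$.

Negating $O_1$ preserves the uniform distribution, and each conditioning changes expectations of $F$ by at most $0.01$. It remains to show that a deterministic tree $F$ of the allowed depth $T$ distinguishes $\mu$ from uniform with advantage at most $0.01$.

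**The density of $\mu$.** For $x\in\Gamma$, put $\chi_x(\gamma)=|\Gamma|\mathbf 1\{\gamma=x\}-1$. This function has mean zero and $L^2$ norm at most $|\Gamma|^{1/2}$. The density of $\mu$ with respect to the uniform distribution is $\sum_{S\subseteq[k]\times[N]}\Psi_S$, where
$$\Psi_S(x)=\mathbb E_{o\sim\mu}\prod_{(t,i)\in S}\chi_{x_{t,i}}(o_{t,i}).$$
Each $\Psi_S$ depends only on the entries in $S$, and has mean zero in each of them.

Let $S_t$ be the part of $S$ in layer $t$, with $p_t=|S_t|$ and $p=|S|\ge1$. At each entry in a middle layer, apply the identity
$$\chi_x(\gamma\gamma'^{-1})=\mathbb E_{c\in\Gamma}\,\chi_{xc}(\gamma)\chi_c(\gamma').$$
Since the $\xi_t$ are independent, this writes $\Psi_S(x)$ as an average of products $\prod_{t<k}\mathbb E[F_t(\xi_t)F_t'(\zeta_t)]$. Here $F_t$ is a product of mean-zero functions of the blocks in $S_t$, and $F_t'$ is such a product over the blocks in $S_{t+1}$.

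Thus $F_t$ has no Hermite components of degree below $p_t$, and $F'_t$ has none below $p_{t+1}$. The cross-covariance of the blocks involved is $U_{S_{t+1},S_t}\otimes I_b$. In its singular vector bases, Hermite components of different degrees are uncorrelated, and components of degree $h$ have correlation at most $\|U_{S_{t+1},S_t}\|^h$. Therefore
$$|\mathbb EF_tF_t'|\le|\Gamma|^{(p_t+p_{t+1})/2}\,\|U_{S_{t+1},S_t}\|^{\max(p_t,p_{t+1})},$$
with the convention $0^0=1$. Next,
$$\sum_{t<k}\max(p_t,p_{t+1})\ge p-\min_tp_t\ge p(1-1/k).$$
To see the first inequality, choose in each term the layer farther from a fixed smallest layer. All the submatrix norms are at most $1$, so (6) gives
$$\|\Psi_S\|_\infty\le|\Gamma|^p\big(Cp\ln(2N)/N\big)^{p(1-1/k)/2}. \tag{7}$$

**Reduction to Boolean trees.** Draw independent uniform arrays $o^+,o^-$ and uniform signs $\omega\in\{\pm1\}^{k\times N}$. Let $o^\omega$ take each entry from $o^+$ or $o^-$ according to its sign. For fixed $o^\pm$, the function $\tilde F(\omega)=F(o^\omega)$ has a Boolean decision tree of depth $T$. Put
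$$\partial_S=\sum_{\tau\in\{\pm1\}^S}\tau^S\,\Psi_S(o^\tau),$$
where $\tau^S$ is the product of the signs on $S$.

Condition on $\omega$ and $o^\omega$. Each term with $\tau\ne\omega|_S$ contains a fresh uniform entry in $S$, so it has mean zero. Consequently, under the uniform distribution,
$$\mathbb E[F\Psi_S]=\mathbb E\big[\tilde F(\omega)\,\omega^S\,\partial_S\big]=\mathbb E_{o^\pm}\big[\hat{\tilde F}(S)\,\partial_S\big].$$
Use $|\partial_S|\le2^p\|\Psi_S\|_\infty$, then (7), the Fact, and $\binom Tp\le(eT/p)^p$. The total power of $p$ is nonpositive, so for some $C'=C'(k,b)$,
$$|\mathbb E_\mu F-\mathbb EF|\le\sum_{p\ge1}\Big(\frac{C'\,T\log^2(2N)}{N^{1-1/k}}\Big)^{p/2}.$$
This is at most $0.01$ when $c'$ is small. ∎

### C.3 Routing Subgroups to Separate Instances

*Proof of Theorem 4.1(b).* **Parameters.** Decrease $\Lambda$ slightly so that it is rational and $\varepsilon<\varepsilon_\ell$ still holds. Subgroups regular for the new value are regular for the old one. The odd increasing function
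$$\Delta(\phi)=\frac{\phi}{\sqrt{\cosh^2\ell\eta-\phi^2}}$$
has $\Delta(1)=\varepsilon_\ell$. Choose $\nu>0$ with $\Delta(1-\nu)>\varepsilon$ and $\Delta(\nu)\le\varepsilon/100$.

Put $k=\ell-r$, and take $b$ and $c'$ from Lemma C.2. Let $m$ be the largest power of two that is at most $\min\{K_r,d/(4\ell b)\}$, and let $N=\lfloor d/(2\ell bm)\rfloor$. Then $m=\Theta(K_r)$ and $N=\Theta(d/K_r)$. Take $U$, $e$ and the $\mu_v$ from Lemma C.2 for this $N$.

**The dataset.** Let $\mathcal H$ consist of $m$ *sectors*, each a copy of $(\mathbb R^b)^N$, indexed by $\sigma\in\{0,1\}^{\log_2m}$. Let $e^\sigma$ be the copy of $e$ in sector $\sigma$, and let $\bar e=m^{-1/2}\sum_\sigma e^\sigma$. Let $H$ be the Hadamard matrix $m^{-1/2}((-1)^{\sigma\cdot\tau})_{\sigma,\tau}$ acting on the sector index. Let $Z_\sigma$ multiply sector $\tau$ by $(-1)^{\sigma\cdot\tau}$. Its blocks are $\pm I\in\Gamma$, and
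$$HZ_\sigma\bar e=e^\sigma. \tag{8}$$

We apply Lemma C.1 with $N'=mN$ and $f=\bar e$, and define one subgroup $g_\sigma$ for each sector. All these subgroups use the same entries in $k$ consecutive *hidden* layers. Those entries form one array $o^\sigma\in\Gamma^{k\times N}$ per sector. Between hidden layers, $U_t$ applies $U$ within each sector. The remaining layers are as follows.

- If $r=0$, then $m=1$ and every layer is hidden. Take $f_1=e$.
- If $r=1$, take the $m$ vectors $e^\sigma$ as the $f_j$. Put $U_{\ell-1}=H$, and let $g_\sigma$ use $O_\ell=Z_\sigma$.
- If $r=2$, take $f_1=\bar e$. Put $U_1=U_{\ell-1}=H$, and let $g_\sigma$ use $O_1=O_\ell=Z_\sigma$.

In each case, (8) and Lemma C.1 show that one of the first $m'$ features, say $j_\sigma$, satisfies
$$\delta(j_\sigma,g_\sigma)/s(j_\sigma,g_\sigma)=\Delta(\phi(o^\sigma)), \tag{9}$$
while the others among the first $m'$ have zero disparity on $g_\sigma$.

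We have $m'\le J$ and $m\le K$. At most $\ell bmN\le d/2$ features are not idle. Let $\mathcal J$ contain the first $m'$ features, and fill it with idle features first. Repeat subgroups if necessary to reach $K$.

These subgroups come from a fixed class. Take protected attributes $(\tau,t)\in\{0,1\}^{\log_2m}\times\{0,1\}$, and let $g_\sigma(\tau,t)=\mathbf 1\{\sigma\cdot\tau\equiv t\pmod 2\}$. In a layer that is not hidden, a cell of sector $\tau$ with $\gamma=(-1)^tI$ has attributes $(\tau,t)$. Selected cells in hidden layers have attributes $(0,0)$, and everyone else has $(0,1)$. Each query can thus be answered by reading at most one entry of one $o^\sigma$.

**Indistinguishability.** Suppose an algorithm has cost
$$q<\frac{c'mN^{1-1/k}}{20\log^2(2N)} .$$
Let $\Pr_0$ refer to drawing all the $o^\sigma$ independently from $\mu_0$. Some sector $\sigma$ is read at most $q/m$ times in expectation. Under $\Pr_0$, it is read more than $20q/m$ times with probability at most $1/20$. Let $\Pr_\pm$ refer to drawing that one sector from $\mu_{\pm1}$ instead.

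Let $E$ be any event about the output. Simulate the algorithm, sampling the other sectors internally. Stop and reject if it tries to exceed $20q/m$ reads of $o^\sigma$, and otherwise accept exactly when $E$ occurs. Lemma C.2 applies to this simulation and gives $\Pr_\pm(E)\ge\Pr_0(E)-1/10$. Applying this to the complement of $E$ as well,
$$|{\Pr}_\pm(E)-{\Pr}_0(E)|\le1/10. \tag{10}$$

By (9), the ratio $\delta/s$ for $(j_\sigma,g_\sigma)$ exceeds $\varepsilon$ under $\Pr_+$ and is below $-\varepsilon$ under $\Pr_-$. An $\varepsilon$-auditor's estimate is therefore positive with probability at least $2/3$ under $\Pr_+$, and at most $1/3$ under $\Pr_-$. This contradicts (10).

If $J\le d/2$, every audited pair has $|\delta|\le\varepsilon s/100$ under $\Pr_0$. So (10) also rules out the decision problem.

Finally, $mN^{1-1/k}/\log^2(2N)=\Theta\big(Q_{\ell,r}/\log^2(2d/K_r)\big)$. ∎
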